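# Interpolated Velocity Fields Are Minimax Optimal Along the Particle Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $f$-divergence can be reduced by moving particles along a velocity field estimated from samples. Existing error bounds for interpolation estimators of this field treat the particles as independent, which they are only before the first update. We analyze the local linear estimator of Liu et al. (2024), and its higher-degree versions, on the dependent particles that it produces. The dependence helps. For positive $\beta$-Hölder densities on the $d$-dimensional torus, with any $\beta>1$, the uniform error falls from $n^{-(\beta-1)/(2\beta+d)}$ at time zero to $n^{-\beta/(2\beta+d)}$ at positive times, up to logarithms. We prove that both exponents are minimax optimal. For $\beta=2$ the second rate is the rate $n^{-2/(d+4)}$ announced by Liu et al. We show that their eigenvalue hypothesis fails for small bandwidths and that this rate is unattainable from the initial independent samples. The particle system nevertheless attains it.

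## 1 Introduction

Domain adaptation, imputation and generative modelling all call for moving a set of particles towards a distribution that is known only through samples. The Wasserstein gradient flow (WGF) of an $f$-divergence prescribes the motion
$$\dot x_t=v_t(x_t),\qquad v_t=\nabla(h\circ r_t),\qquad r_t=p/q_t .$$
Here $p$ is the target density, $q_t$ is the particle density, and $h$ is determined by the divergence. The field $v_t$ has to be estimated.

Liu et al. (2024) estimate it by the slope of a local linear fit. Their main theorem concerns one fixed point and independent samples from $p$ and $q_t$. Under an eigenvalue hypothesis, it bounds the error at bandwidth $\sigma$ by a multiple of
$$(n\sigma^d)^{-1/2}+\sigma^2. \tag{1}$$
The strongest related result we know is due to Holzmann and Meister (2026, Remark 11). From independent samples, they estimate the gradient of a $\beta$-Hölder density ratio at the rate $n^{-(\beta-1)/(2\beta+d)}$. Neither result applies once the particles have moved, because each particle then depends on the other particles and on the target sample.

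Dependent particles have been studied in work on deterministic methods for diffusion (Degond and Mustieles, 1990; Oelschläger, 1990; Carrillo et al., 2019). For a different regularization of the heat flow, Agazzi et al. (2026) obtain polynomial Wasserstein bounds for particles in one dimension. For a velocity built from kernel density estimates, Balasubramanian (2026) bounds the time-averaged residual speed, conditionally on regularity of the particle system. To our knowledge, this literature gives no minimax rate for the error of the estimated field.

In this paper we **bound that error along the whole run of the algorithm**, with assumptions on $p$ and $q_0$ only. Up to logarithms, uniformly in space and time, the error is at most
$$\frac{(n\sigma^d)^{-1/2}+\sigma^\beta}{\sqrt{t+\sigma^2}} .$$
At $t=0$ we pay the usual factor $1/\sigma$ for estimating a derivative. At positive times this factor disappears. We prove matching lower bounds, and we show that the gain is lost if the interacting particles are replaced by exact independent draws from $q_t$.

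## 2 Background

**Notation.** We work on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ and regard functions and measures on it as periodic objects on $\mathbb R^d$. Densities are identified with measures. For a function $F$ on $\mathbb R^d$ and a periodic measure $\zeta$, put
$$F_\ell=\ell^{-d}F(\cdot/\ell),\qquad \langle F,\zeta\rangle=\int_{\mathbb R^d}F\,d\zeta,\qquad [F,\zeta]_x=\langle F_\sigma(\cdot-x),\zeta\rangle .$$
$K$ is the standard Gaussian density, and $\mathcal P_m$ is the space of polynomials of degree at most $m$. The norm $\|\cdot\|_{C^\beta}$ is the maximum of the sup norms of the derivatives of order less than $\beta$ and the $(\beta-\lceil\beta\rceil+1)$-Hölder constants of those of order $\lceil\beta\rceil-1$.

### 2.1 Gradient Flows and Mirror Divergences

Let $\phi$ be smooth on $(0,\infty)$ with $\phi''>0$. This covers both KL divergences, both $\chi^2$ divergences, Jensen–Shannon and squared Hellinger. Put $h(r)=r\phi'(r)-\phi(r)$, so that $h'>0$. The WGF of $\int q\,\phi(p/q)$ is
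$$\partial_tq_t+\nabla\cdot(q_tv_t)=0,\qquad v_t=\nabla\Phi_t,\qquad \Phi_t=h\circ r_t . \tag{2}$$

Following Liu et al., the *mirror* of $\phi$ is a function $\psi$ with $\psi'=h$. Its convex conjugate $\psi_{\rm con}$ has derivative $g=h^{-1}$ on the range of $h$. Hence $\Phi_t$ maximizes the variational bound $u\mapsto\mathbb E_p[u]-\mathbb E_{q_t}[\psi_{\rm con}(u)]$ of Nguyen et al. (2010). Liu et al. weight this bound by a Gaussian centred at $x^\star$, maximize it over affine functions $\langle w,x\rangle+b$, and report the slope.

### 2.2 The Eigenvalue Hypothesis

Let $\tilde x=(x,1)$. Theorem 4.8 of Liu et al. derives (1) from the hypothesis
$$\lambda_{\min}\Big\{\widehat{\mathbb E}_q\big[e^{-|x-x^\star|^2/2\sigma^2}\psi_{\rm con}''(\langle w,x\rangle+b)\,\tilde x\tilde x^\top\big]\Big\}\ge\sigma^d\Lambda_{\min},$$
with $\Lambda_{\min}>0$ fixed, on a parameter set that includes $w=0$. Take $w=0$ and evaluate the quadratic form at $(e_1,-x_1^\star)$. The integrand contains the factor $(x_1-x_1^\star)^2$, so the form has mean $O(\sigma^{d+2})$ when $q$ is bounded. By Markov's inequality, the hypothesis fails with probability tending to one as $\sigma\to0$. We use no hypothesis of this kind.

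## 3 Velocity Field Interpolation along the Flow

### 3.1 Estimator and Particle Updates

We are given $n$ independent draws from $p$, with empirical measure $P$. Independently of these, we are given $n$ independent draws $X_i(0)$ from $q_0$. No further samples are used. Let $Q_t$ be the empirical measure of the particles $X_i(t)$.

Set $K^\circ(z)=K(z)\mathbf 1\{|z|\le\log n\}$. At a point $x$, define
$$\hat\theta=\mathop{\rm argmax}_{\theta\in\mathcal P_m}\mathcal L(\theta),\qquad \mathcal L(\theta)=[K^\circ\theta,P]_x-[K^\circ\psi_{\rm con}(\theta),Q_t]_x,\qquad \hat w_t(x)=\frac{\nabla\hat\theta(0)}{\sigma}. \tag{3}$$
If there is no unique maximizer, put $\hat w_t(x)=0$. For $m=1$ this is the estimator of Liu et al., except that weights below $e^{-(\log n)^2/2}$ are dropped. The truncation keeps the fitted values inside the domain of $\psi_{\rm con}$. For higher degrees it follows the usual local polynomial construction (Fan and Gijbels, 1996).

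The particles follow the forward Euler scheme with step $\eta$, interpolated linearly:
$$X_i(t)=X_i(t')+(t-t')\,\hat w_{t'}(X_i(t')),\qquad t'\in\eta\mathbb N_0,\quad t'\le t\le t'+\eta. \tag{4}$$
For comparison, let $\bar X_i$ follow the exact field $v_t$ from $X_i(0)$. The points $\bar X_i(t)$ are independent with law $q_t$. We denote their empirical measure by $\bar Q_t$.

### 3.2 Effectiveness of Interpolation along the Flow

**Assumption 3.1.** For some $\beta>1$ and $M>1$, both $p$ and $q_0$ belong to the class $\mathcal H$ of densities $f$ on $\mathbb T^d$ with $f\ge1/M$ and $\|f\|_{C^\beta}\le M$.

Under this assumption (2) is well posed, as shown in Appendix A.

**Assumption 3.2.** The degree $m$ is odd and $m\ge\beta-1$. The bandwidth is $\sigma=n^{-\alpha}$ with $0<\alpha<1/(d+2)$. The step size satisfies $0<\eta\le n^{-2}$.

The condition on $\alpha$ says that the initial stochastic error $(n\sigma^{d+2})^{-1/2}$ tends to zero.

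**Theorem 3.3.** *Suppose Assumptions 3.1 and 3.2 hold, and fix $T<\infty$. There are constants $c,n_0$, depending only on $d,\beta,M,\phi,m,\alpha,T$, such that the following holds with probability at least $1-1/n$ when $n\ge n_0$. For all $t\in[0,T]$ and $x\in\mathbb T^d$, the maximizer in (3) exists and is unique, and*
$$|\hat w_t(x)-\nabla(h\circ r_t)(x)|\le(\log n)^c\,\frac{(n\sigma^d)^{-1/2}+\sigma^\beta}{\sqrt{t+\sigma^2}},$$
$$\max_i|X_i(t)-\bar X_i(t)|\le(\log n)^c\big((n\sigma^d)^{-1/2}+\sigma^\beta\big).$$

The proof is in Appendices A–D.

The mechanism is easiest to see by linearizing at $p=q_0=1$ with $m=1$. A mismatch between $P$ and $Q_t$ at frequency $k$ enters the velocity with the factor $|k|e^{-\sigma^2|k|^2/2}$. The particles respond by removing the mismatch, at a rate proportional to $|k|^2e^{-\sigma^2|k|^2/2}$. The factor that remains at time $t$ is therefore $O(t^{-1/2})$, uniformly in $k$. The proof shows that this damping survives the nonlinearity, the discreteness of the particles, and their motion relative to the target sample.

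Choosing $\alpha=1/(2\beta+d)$ gives the following.

**Corollary 3.4.** *Let $\sigma=n^{-1/(2\beta+d)}$ and fix $t_1\in(0,T)$. Up to powers of $\log n$, with probability at least $1-1/n$,*
$$\|\hat w_0-v_0\|_\infty=O\big(n^{-\frac{\beta-1}{2\beta+d}}\big),\qquad \sup_{t_1\le t\le T}\|\hat w_t-v_t\|_\infty=O\big(n^{-\frac{\beta}{2\beta+d}}\big).$$
*In particular, if $p$ and $q_0$ have Lipschitz gradients, the local linear estimator attains $n^{-2/(d+4)}$ on $[t_1,T]$ in every dimension.*

At positive times the ratio $r_t$ gains one derivative. This alone does not explain the second rate. Given independent draws from $q_t$ and smoothness $\beta+1$, the bound of Holzmann and Meister is $n^{-\beta/(2\beta+d+2)}$, which is polynomially larger. The next result shows that our estimator owes its gain to the interaction.

**Proposition 3.5.** *In the setting of Corollary 3.4, let $\bar w_t$ be the estimator (3) computed from $\bar Q_t$ in place of $Q_t$. For fixed $t\in(0,T]$ and $x$, the vector $n^{(\beta-1)/(2\beta+d)}(\bar w_t(x)-v_t(x))$ converges in law to a nondegenerate centred Gaussian.*

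The proof is in Appendix E.

### 3.3 Optimality

**Theorem 3.6.** *Fix $\beta>1$, $M>1$ and $0<t_1<T$. There is $c>0$ such that, for large $n$, every estimator $\tilde v$ based on the two samples satisfies*
$$\sup_{p,q_0\in\mathcal H}\Pr\Big(\sup_{t_1\le t\le T}\|\tilde v_t-v_t\|_\infty\ge c\,n^{-\frac\beta{2\beta+d}}\Big)\ge\frac14,\qquad \sup_{p,q_0\in\mathcal H}\Pr\Big(|\tilde v_0(0)-v_0(0)|\ge c\,n^{-\frac{\beta-1}{2\beta+d}}\Big)\ge\frac14 .$$

The proof is in Appendix F. Thus a single bandwidth is optimal, up to logarithms, in both regimes. For $\beta=2$, the second bound shows that no estimator beats $n^{-1/(d+4)}$ for the initial field. The rate $n^{-2/(d+4)}$ therefore cannot hold in the independent setting for which it was stated.

## 4 Limitations

We assume a periodic domain, densities bounded away from zero, and a fixed time horizon. We need smoothness of both densities, whereas Holzmann and Meister need it only for the ratio and also treat boundary points. At $t=0$ our result therefore does not improve on theirs. We have not optimized the power of $\log n$ or the step size, and the optimal bandwidth depends on $\beta$. The results are asymptotic, and we report no experiments.

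## 5 Conclusion

Particles driven by an interpolated velocity field adapt to the noise in the samples from which the field is estimated. As a result, the field is estimated at the minimax rate for a density rather than the rate for its gradient, and no method does better by more than a logarithmic factor. Unbounded domains and bounds that are uniform in time are natural next questions.

---

# Appendix

Throughout, $n$ is large and constants depend only on the parameters listed in Theorem 3.3. Put
$$\lambda=\log n,\qquad \epsilon=(n\sigma^d)^{-1/2},\qquad \delta=\epsilon+\sigma^\beta,\qquad \omega(t)=\delta\,(t+\sigma^2)^{-1/2}.$$
The symbols $\lesssim$ and $O(\cdot)$ hide constants only. The symbol $\preceq$ also hides a fixed power of $\lambda$. A quantity is *negligible* if it is $O(n^{-A})$ for every $A$. Fix
$$0<\gamma<\min\Big\{\beta-1,\ \frac2{d+2},\ \frac{1/\alpha-d-2}2\Big\},\qquad\text{so that}\quad \gamma<1,\quad\delta\le2\sigma^{1+\gamma}.$$
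Finally, put $a_t=h'(r_t)/q_t$ and $b_t=r_th'(r_t)$.

## A Regularity of the Exact Flow

Let $\chi$ be smooth and radial, equal to $1$ on $|k|\le1$ and to $0$ on $|k|\ge2$. Let $S_j$ be the Fourier multiplier $\chi(2^{-j}k)$. Put $\Lambda_0=S_0$, $\Lambda_j=S_j-S_{j-1}$ and $\|f\|_{(s)}=\sup_j2^{js}\|\Lambda_jf\|_\infty$.

We use the following standard facts for $s>0$ (Bahouri et al., 2011, Chapter 2).

- $\|f\|_{C^{s'}}\lesssim\|f\|_{(s)}\lesssim\|f\|_{C^s}$ for $s'<s$.
- $\|f_1f_2\|_{(s)}\lesssim\|f_1\|_\infty\|f_2\|_{(s)}+\|f_2\|_\infty\|f_1\|_{(s)}$.
- If $f$ takes values in a fixed compact interval near which $\Xi$ is smooth, then $\|\Xi(f)\|_{(s)}\lesssim1+\|f\|_{(s)}$.

**Lemma A.1.** *Equation (2) has a unique solution that is bounded away from zero and uniformly Lipschitz in $x$. It satisfies $M^{-2}\le r_t\le M^2$ and*
$$\|\Phi_t\|_{(\beta)}+\sqrt t\,\|\Phi_t\|_{(\beta+1)}\lesssim1 .$$
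*In particular, $v_t$ is bounded. The functions $q_t,r_t,a_t,b_t$ are uniformly Lipschitz and bounded above and below. Moreover $\|v_t\|_{C^{1+\gamma}}+\|\partial_tr_t\|_\infty\lesssim t^{-1/2}$.*

*Proof.* First let $p$ and $q_0$ be smooth. The function $\varrho=q/p$ solves
$$\partial_t\varrho=p^{-1}\nabla\cdot(pb\nabla\varrho)=\nabla\cdot(b\nabla\varrho)+b\,\nabla\log p\cdot\nabla\varrho ,$$
where $b$ is a smooth positive function of $\varrho$. By the classical quasilinear theory (Ladyzhenskaya et al., 1968, Chapter V), this equation has a global smooth solution that stays in the range of $\varrho_0$. The same theory bounds its gradient in terms of $d$, $T$, $\phi$, that range, $\|\nabla\log p\|_\infty$ and $\|\varrho_0\|_{C^{1+\gamma}}$.

In terms of $\Phi$, the equation reads
$$\partial_t\Phi=b\Delta\Phi+F,\qquad F=b\,\nabla\log p\cdot\nabla\Phi-|\nabla\Phi|^2 .$$
Put $N_t=1+\|\Phi_t\|_{(\beta)}$. The facts above give $\|b_t\|_{(\beta)}+\|F_t\|_{(\beta-1)}\lesssim N_t$. Bony's decomposition gives
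$$\|\Lambda_j(b\Delta\Phi)-b\Lambda_j\Delta\Phi\|_\infty\lesssim2^{-j}\|\nabla b\|_\infty2^{-j(\beta-2)}N+2^j\|\nabla\Phi\|_\infty2^{-j\beta}N+\sum_{i\ge j-4}2^{-i}2^{-i(\beta-2)}N .$$
The three terms come from $b$ having lower, higher and comparable frequency relative to $\Delta\Phi$. Since $\beta>1$, their sum is $O(2^{-j(\beta-1)}N)$. Hence, for fixed $x$ and $j\ge1$,
$$|(\partial_t-b_t(x)\Delta)\Lambda_j\Phi_t(y)|\lesssim(1+2^j|y-x|)\,2^{-j(\beta-1)}N_t .$$

The heat kernel at time $s$, smoothly cut off to $|k|\asymp2^j$, is bounded by $Ce^{-c4^js}2^{jd}(1+2^j|y|)^{-d-2}$. Duhamel's formula evaluated at $x$ therefore gives
$$2^{j\beta}\|\Lambda_j\Phi_t\|_\infty\lesssim e^{-c4^jt}+2^j\int_0^te^{-c4^j(t-s)}N_s\,ds .$$
So $N_t\lesssim1+\int_0^t(t-s)^{-1/2}N_s\,ds$, and $N_t\lesssim1$ by Gronwall's lemma. Multiplying the last display by $2^j$ then gives $\|\Phi_t\|_{(\beta+1)}\lesssim t^{-1/2}$. The equation bounds $\partial_t\Phi$.

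Mollification preserves $\mathcal H$, so general data follow by compactness. For uniqueness, the difference $\varrho'$ of two Lipschitz solutions satisfies
$$\frac d{dt}\int p\varrho'^2\le-c\int|\nabla\varrho'|^2+C\int|\varrho'||\nabla\varrho'|\lesssim\int p\varrho'^2 .\qquad\blacksquare$$

## B Sampling and Smoothing Estimates

Define
$$\nu=P-p,\qquad \mu_t=Q_t-q_t,\qquad \bar\mu_t=\bar Q_t-q_t,\qquad \xi_t=\max_i|X_i(t)-\bar X_i(t)| .$$
Let $W(y)=(1+|y|)^{-d-1}$ and $W_\ell^x=W_\ell(\cdot-x)$. Call a scale $\ell$ *admissible* if $\sigma/(2\lambda)\le\ell\le(1+2T\sup b)^{1/2}$. The letter $V$ always denotes a polynomial of degree at most $m(m+2)$ with coefficients $O(1)$.

**Lemma B.1.** *Let $f_s$ be deterministic functions with $|f_s|\le A_sW^{x_s}_{\ell_s}$, where each $\ell_s$ is admissible. For fixed $t$, with probability at least $1-8e^{-\lambda^2}$,*
$$|\langle f_t,\nu\rangle|+|\langle f_t,\bar\mu_t\rangle|\preceq\epsilon A_t,\qquad \Big|\int_0^t\langle f_s,\nu\rangle ds\Big|+\Big|\int_0^t\langle f_s,\bar\mu_s\rangle ds\Big|\preceq\epsilon\int_0^tA_s\,ds .$$

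*Proof.* Each of the four quantities is a centred average of $n$ independent variables. The periodization of $W^x_\ell$ has supremum $O(\ell^{-d})$ and integral $O(1)$. Let $A$ denote $A_t$ or $\int_0^tA_s\,ds$, as appropriate. The variables then have size $\preceq A\sigma^{-d}$. By Minkowski's inequality, their standard deviation is $\preceq A\sigma^{-d/2}$. Apply Bernstein's inequality. ∎

**Lemma B.2.** *There is an event $\mathcal E$, whose complement has negligible probability, on which*
$$|[KV,\nu]_x|+|[KV,\bar\mu_t]_x|\preceq\epsilon\qquad\text{for all }V,x,t. \tag{5}$$
*On $\mathcal E$, whenever $\xi_t\le\sigma^{1+\gamma/2}$, the following also hold for all $x$, all admissible $\ell$, and all rapidly decaying $f$, which may be random.*

*(a) $\langle W_\ell^x,P+Q_t+\bar Q_t\rangle\lesssim1$.*

*(b) If $|\nabla f|\le W^x_\ell$, then $|\langle f,Q_t-\bar Q_t\rangle|\lesssim\xi_t$.*

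*(c) If $|f|+\sigma|\nabla f|\le W_\ell^x$, then $|\langle f,\mu_t\rangle|\lesssim\sigma^{\gamma/2}$.*

*Proof.* The quantities in (5) are $O(n)$-Lipschitz in $(t,x)$. So (5) follows from Lemma B.1, applied to monomials on a grid of mesh $n^{-2}$.

Partition the torus into equal cubes of side $\asymp\sigma^{1+\gamma}$. Each cube has expected count $\asymp\epsilon^{-2}\sigma^{\gamma d}\ge\sigma^{-2\gamma}$. By Chernoff's bound, outside an event of negligible probability, all counts have relative error at most $\sigma^{\gamma/2}$. This holds for $P$ and for every $\bar Q_{t'}$ with $t'\in n^{-1}\mathbb Z\cap[0,T]$.

The function $W_\ell^x$ changes by a bounded factor over distances $O(\ell)$, and $\sigma^{1+\gamma/2}\le\ell$. Summing over cubes gives (a) for these measures and (c) for $\bar\mu_{t'}$.

Moving every point by at most $\xi\lesssim\ell$ preserves (a). By the mean value theorem, it changes the integral of $f$ by $O(\xi)$ when $|\nabla f|\le W_\ell^x$. Passing from $(\bar Q_{t'},q_{t'})$ to $(\bar Q_t,q_t)$ moves points by $O(1/n)$. Passing from $\bar Q_t$ to $Q_t$ moves them by at most $\xi_t$. This proves all three claims. ∎

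From now on we work on $\mathcal E$. Let $G$ be the Gaussian-based higher-order kernel (cf. Wand and Schucany, 1990) with Fourier transform
$$\hat G(k)=e^{-|k|^2/2}\sum_{i=0}^{(m-1)/2}\frac{(|k|^2/2)^i}{i!} .$$
It is even and of the form $KV$. It satisfies $0<\hat G\le1$ and $1-\hat G(k)=O(|k|^{m+1})$. The quantities we track are
$$U_t=\|K_\sigma*\mu_t\|_\infty,\qquad D_t=\nabla G_\sigma*\nu-r_t\,\nabla G_\sigma*\mu_t,\qquad H_t=\delta+\sigma\|D_t\|_\infty .$$

**Lemma B.3.** *There is a constant $c_0\ge1$ such that, with $\bar U_t=U_t+\lambda^{c_0}H_t$,*
$$|[KV,\mu_t]_x|+|[KV,\nu]_x|\lesssim\bar U_t .$$
*If $\int KV=0$, then $|[KV,\mu_t]_x|\preceq H_t$. Moreover $\sigma\|\nabla D_t\|_\infty\preceq\|D_t\|_\infty+\delta$.*

*Proof.* We drop $t$. By (5) and the definition of $D$, we have $\sigma\|\nabla G_\sigma*\mu\|_\infty\preceq H$.

The Fourier transform of $KV-(\int KV)K$ is $e^{-|k|^2/2}$ times a polynomial that vanishes at $0$. It can thus be written $ik\hat G(k)\cdot R(k)$, where $R$ is a vector of rational functions with denominator at least $1$. The function $R\chi(\cdot/\lambda)$ is the Fourier transform of a kernel with $L^1$ norm $\preceq1$. The remaining frequencies contribute a kernel bounded by a negligible multiple of $W$. Hence
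$$\Big\|(KV)_\sigma*\mu-\Big(\int KV\Big)K_\sigma*\mu\Big\|_\infty\preceq H .$$
Together with (5), this gives the first two claims.

For the third, fix $x$ and let $D^x=\nabla G_\sigma*(\nu-r(x)\mu)$. Then $|D^x(y)|\preceq\|D\|_\infty+H|y-x|/\sigma$. The multiplier $\chi(\sigma k/\lambda)$ reproduces $D^x$ and its gradient up to negligible errors. Differentiating its kernel gives $\sigma|\nabla D^x(x)|\preceq\|D\|_\infty+H$. Finally, $\sigma|\nabla D(x)-\nabla D^x(x)|\preceq H$, and $H\le\delta+\|D\|_\infty$. ∎

## C Linearization of the Estimator

**Lemma C.1.** *We have $\|G_\sigma*v_t-v_t\|_\infty\preceq\omega(t)$. If $\xi_t$ and $\bar U_t$ are at most $\sigma^{1+\gamma/2}$, then (3) has a unique maximizer at every $x$, and*
$$\|\hat w_t-G_\sigma*v_t-a_tD_t\|_\infty\lesssim\bar U_t .$$

The last bound has no logarithmic factor. This is needed in Step 2 of Appendix D.

*Proof.* By Lemma A.1 and $m+1\ge\beta$,
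$$\|G_\sigma*v_t-v_t\|_\infty\lesssim\sum_j\min\{1,(\sigma2^j)^{m+1}\}\,2^{-j\beta}\min\{2^j,t^{-1/2}\}\preceq\sigma^\beta\min\{\sigma^{-1},t^{-1/2}\}\lesssim\omega(t).$$

Now fix $x$ and drop $t$. Give $\mathcal P_m$ the inner product of $L^2(K)$. For a periodic measure $\zeta$, define $\theta_\zeta\in\mathcal P_m$ by $\int KV\theta_\zeta=[KV,\zeta]_x$ for all $V\in\mathcal P_m$. Then
$$\nabla\theta_\zeta(0)=\sigma\,\nabla G_\sigma*\zeta(x). \tag{6}$$
It suffices to check this on exponentials. By the Hermite generating function, the projection of $e^{ik\cdot z}$ onto $\mathcal P_m$ is $e^{-|k|^2/2}$ times the part of $e^{ik\cdot z+|k|^2/2}$ of degree at most $m$ in $k$. Its gradient at $z=0$ is $ik\hat G(k)$, as required.

The polynomial $\theta^*=\theta_\Phi$ is the projection of $\Phi(x+\sigma\cdot)$, so $\|\theta^*-\Phi(x)\|\lesssim\sigma$. The residual $e(z)=\Phi(x+\sigma z)-\theta^*(z)$ is orthogonal to $\mathcal P_m$. Subtracting a Taylor polynomial from each block $\Lambda_j\Phi$ with $\sigma2^j\le1$, we obtain
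$$|e(z)|\lesssim(1+|z|)^{m+1}\sum_j2^{-j\beta}\min\{1,(\sigma2^j)^{m+1}\}\lesssim\lambda\sigma^\beta(1+|z|)^{m+1}.$$
Below, replacing $K^\circ$ by $K$ in front of a function of polynomial growth causes a negligible error.

*Hessian.* Let $\|\theta-\theta^*\|\le\sigma$. On $|z|\le\lambda$ we have $|\theta(z)-\Phi(x)|\lesssim\sigma(1+|z|)^m=o(1)$. For $V,V'\in\mathcal P_m$, Lemmas B.2(a) and B.3 give
$$-\nabla^2\mathcal L(\theta)[V,V']=[K^\circ VV'g'(\theta),Q]_x=g'(\Phi(x))[KVV',q+\mu]_x+O(\sigma)=\frac{\int KVV'}{a(x)}+O(\sigma).$$

*Gradient.* Since $p=q\,g(\Phi)$,
$$\nabla\mathcal L(\theta^*)[V]=[K^\circ V,\nu]_x-[K^\circ Vg(\theta^*),\mu]_x+\int K^\circ V\,q(x+\sigma z)\{g(\theta^*+e)-g(\theta^*)\}\,dz .$$
The last integrand equals $K^\circ Ve\,\{a(x)^{-1}+O(\sigma(1+|z|)^m)\}$. By orthogonality, the integral is $O(\lambda\sigma^{\beta+1})=O(\sigma\bar U)$.

Expanding $g$ to order $m+1$ about $\Phi(x)$ gives, on $|z|\le\lambda$,
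$$g(\theta^*(z))=r(x)+\sigma V_0(z)+O\big(\sigma^{m+2}(1+|z|)^{m(m+2)}\big).$$
Here $V_0$ has bounded coefficients and degree at most $m(m+1)$. Apply Lemma B.3 to $VV_0$ and Lemma B.2(a) to the remainder. With $\zeta=\nu-r(x)\mu$, we get
$$\nabla\mathcal L(\theta^*)=\theta_\zeta+O(\sigma\bar U),\qquad\|\theta_\zeta\|\lesssim\bar U .$$

The function $\mathcal L$ is concave, and it is uniformly strongly concave on the ball of radius $\sigma$ about $\theta^*$. Its gradient at the centre is $O(\bar U)=o(\sigma)$. So it has a unique global maximizer $\hat\theta$, at distance $O(\bar U)$ from $\theta^*$. The first-order condition yields $\hat\theta=\theta^*+a(x)\theta_\zeta+O(\sigma\bar U)$. Now apply (6) and divide by $\sigma$. ∎

## D Proof of Theorem 3.3

We compare the particles with exact trajectories through a continuity argument, as in the analysis of vortex methods (Beale and Majda, 1982). We also freeze coefficients along a trajectory, as in parametrix expansions (see Delarue and Menozzi, 2010).

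We will use two elementary bounds. For admissible $\ell$,
$$\int_0^t\omega(s)\,ds\le2t\,\omega(t)\le2\delta\sqrt t,\qquad \int_0^t\frac{\omega(s)\,ds}{t-s+\ell^2}\preceq\omega(t). \tag{7}$$
The second follows from the first by splitting the integral at $t/2$.

### Step 0: Set-up

Let $\Theta=\sigma^{-\gamma/4}$. Let $\tau$ be the largest time in $[0,T]$ such that, for all $s\le\tau$,
$$U_s\le\Theta\delta,\qquad \|D_s\|_\infty\le\Theta\,\omega(s),\qquad \xi_s\le\sigma^{1+\gamma/2}. \tag{8}$$
These quantities are continuous in $s$, and by (5) the inequalities are strict at $s=0$. Put
$$\mathcal M=\sup_{s\le\tau}\|D_s\|_\infty/\omega(s)\le\Theta .$$
For $s\le\tau$ we have
$$H_s\le\delta+\sigma\mathcal M\omega(s)\lesssim\omega(s),\qquad \bar U_s\preceq\Theta\delta\lesssim\sigma^{1+3\gamma/4},\qquad\|D_s\|_\infty\le1 .$$
So Lemma C.1 applies, and the particle speeds are $O(1)$.

It follows from this and Lemma A.1 that, on $[0,\tau]$, each of $G_\sigma*v$, $K_\sigma*\mu$, $D$ and $aD$ changes by $O(\sigma^{-2}(|s-s'|^{1/2}+|x-x'|))$ between $(s,x)$ and $(s',x')$. When $|s-s'|\le n^{-2}$ and $|x-x'|\lesssim n^{-1}$, the change is $O(1/(n\sigma^2))=O(\epsilon)$. This has two consequences.

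First, (4) and Lemma C.1 give, for almost every $s\le\tau$ and some constant $c_1\ge c_0$,
$$\dot X_i(s)=(v_s+a_sD_s)(X_i(s))+O(E_s),\qquad E_s:=U_s+\lambda^{c_1}\omega(s). \tag{9}$$
Since $\|\nabla v_s\|_\infty\lesssim s^{-1/2}$ is integrable, Gronwall's lemma gives
$$\xi_t\lesssim\int_0^t(\|D_s\|_\infty+E_s)\,ds\lesssim\Theta\delta\sqrt t . \tag{10}$$

Second, it suffices to bound $K_\sigma*\mu_t(x)$ and $D_t(x)$ on a deterministic grid with mesh $n^{-2}$ in $t$ and $n^{-1}$ in $x$.

For each grid point we will apply Lemma B.1 to $O(\lambda)$ families of functions. These families depend only on the exact flow and are defined regardless of $\tau$. We intersect $\mathcal E$ with all the corresponding events. The total failure probability remains negligible.

### Step 1: Freezing the Coefficients

Fix a grid point $(t,x)$ with $t\le\tau$. Let $x_s$ solve $\dot x_s=v_s(x_s)$ with $x_t=x$. Put
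$$r_s^*=r_s(x_s),\qquad b_s^*=b_s(x_s),\qquad \zeta_s=\nu/r_s^*-\mu_s .$$
Then $D_t(x)=r_t^*\,\nabla G_\sigma*\zeta_t(x)$ and $|\frac d{ds}r^*_s|\lesssim s^{-1/2}$.

Let $\varphi_s$ be an absolutely continuous family of Schwartz functions. Suppose that, for an admissible $\ell$ that may depend on $s$,
$$(1+|y-x_s|/\ell)\big(|\nabla\varphi_s(y)|+\ell|\nabla^2\varphi_s(y)|\big)\le A_sW_\ell^{x_s}(y).$$
We claim that
$$\frac d{ds}\langle\varphi_s,\mu_s\rangle=\langle\partial_s\varphi_s+v_s\cdot\nabla\varphi_s,\mu_s\rangle-b_s^*\langle\Delta G_\sigma*\varphi_s,\zeta_s\rangle+O(A_sE_s). \tag{11}$$

By (2), (9) and Lemma B.2(a), the identity holds with $\langle\nabla\varphi_s\cdot a_sD_s,\ \mu_s+q_s\rangle$ as its second term. We treat the two parts of this term separately.

By Lemmas B.2(c) and B.3, the part with $\mu_s$ is $\preceq A_s\sigma^{\gamma/2}\Theta\omega(s)$. It is therefore $O(A_s\omega(s))$.

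The part with $q_s$ equals
$$\int\nabla\varphi_s\cdot\big(h'(r_s)\,\nabla G_\sigma*\nu-b_s\,\nabla G_\sigma*\mu_s\big)\,dy .$$
Replace the Lipschitz coefficients $h'(r_s)$ and $b_s$ by their values $b_s^*/r_s^*$ and $b_s^*$ at $x_s$. After an integration by parts, the error is at most
$$CA_s(\|G_\sigma*\nu\|_\infty+\|G_\sigma*\mu_s\|_\infty)\lesssim A_s\bar U_s\lesssim A_sE_s .$$
The frozen integral is $-b_s^*\langle\Delta G_\sigma*\varphi_s,\zeta_s\rangle$. This proves (11).

### Step 2: The Density Error

Take $\varphi_s=K_{\ell_s}(\cdot-x_s)$, where $\ell_s^2=\sigma^2+2\int_s^tb^*_{s'}\,ds'\asymp t-s+\sigma^2$. Then we may take $A_s\asymp1/\ell_s$, and
$$\partial_s\varphi_s=-v_s(x_s)\cdot\nabla\varphi_s-b_s^*\Delta\varphi_s .$$
Write $u_s=K_\sigma*\mu_s$ and $f_s=(v_s-v_s(x_s))\cdot\nabla\varphi_s$. Identity (11) becomes
$$\frac d{ds}\langle\varphi_s,\mu_s\rangle=\langle f_s,\mu_s\rangle+b_s^*\langle\Delta(G_\sigma*\varphi_s-\varphi_s),\mu_s\rangle-\frac{b_s^*}{r_s^*}\langle\Delta\varphi_s,G_\sigma*\nu\rangle+O\Big(\frac{E_s}{\ell_s}\Big).$$
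At the endpoints, $\langle\varphi_t,\mu_t\rangle=u_t(x)$ and $|\langle\varphi_0,\mu_0\rangle|\le U_0\preceq\epsilon$. We bound the four terms in turn.

*First term.* Put $\tilde f_s=f_s-K_\sigma*f_s$. By Lemma A.1, $|f_s|\lesssim s^{-1/2}W^{x_s}_{\ell_s}$ and
$$|\nabla f_s(y)-\nabla f_s(y')|\lesssim s^{-1/2}\ell_s^{-1-\gamma}|y-y'|^\gamma\big(W^{x_s}_{\ell_s}(y)+W^{x_s}_{\ell_s}(y')\big).$$
Since $\sigma\le\ell_s$, it follows that $|\tilde f_s|\lesssim s^{-1/2}W^{x_s}_{\ell_s}$ and $|\nabla\tilde f_s|\lesssim s^{-1/2}\sigma^\gamma\ell_s^{-1-\gamma}W^{x_s}_{\ell_s}$. Now decompose
$$\langle f_s,\mu_s\rangle=\langle f_s,u_s\rangle+\langle\tilde f_s,Q_s-\bar Q_s\rangle+\langle\tilde f_s,\bar\mu_s\rangle .$$
The first piece is $O(s^{-1/2}U_s)$. By Lemma B.2(b) and (10), the second is $O(\Theta\delta\sigma^\gamma\ell_s^{-1-\gamma})$, which integrates to $O(\delta)$ because $\gamma<1$. By Lemma B.1, the integral of the third is $\preceq\epsilon$.

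*Second term.* Let $\ell'=(\ell_s^2-\sigma^2)^{1/2}$. The term equals $b_s^*\,\Delta K_{\ell'}*(G_\sigma*u_s-u_s)(x_s)$. If $\ell'\ge\sigma$, it is $O(\ell_s^{-2}\sigma\|\nabla u_s\|_\infty)$. Otherwise it is $O(\|\Delta u_s\|_\infty)$. The kernels $\nabla K$ and $\Delta K$ have integral zero, so in both cases Lemma B.3 gives the bound $\preceq H_s/\ell_s^2$. By (7), its integral is $\preceq\delta+\sigma\mathcal M\omega(t)$.

*Third and fourth terms.* By (5), the third term is $\preceq\epsilon/\ell_s^2$, with integral $\preceq\epsilon$. For the fourth, note that $\int_0^t\omega(s)\ell_s^{-1}ds\lesssim\delta$.

Collecting these bounds and passing from the grid to all $t\le\tau$, we obtain
$$U_t\le C\int_0^t\big(s^{-1/2}+(t-s+\sigma^2)^{-1/2}\big)U_s\,ds+\lambda^{c_2}\big(\delta+\sigma\mathcal M\omega(t)\big),$$
where $C$ contains no logarithm.

The integral operator maps $\omega$ to a function that is $\preceq\delta$, and $\sigma\mathcal M\le1$. So $(U_t-\lambda^{c_2}\sigma\mathcal M\omega(t))_+$ satisfies the same inequality with a forcing term $\preceq\delta$. For a large constant $C'$, the operator has norm at most $1/2$ in the norm $\sup_te^{-C't}|\cdot|$. We conclude, using (10) for the last bound, that for $t\le\tau$,
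$$U_t\preceq\delta+\sigma\mathcal M\omega(t),\qquad \bar U_t+E_t\preceq\omega(t),\qquad \xi_t\preceq(1+\mathcal M)\,\delta\sqrt t . \tag{12}$$

### Step 3: Damping at One Frequency Scale

Fix a coordinate vector $\mathbf e$ and $j\ge1$ such that $\ell=2^{-j}$ is admissible. Let $\mathbf J_s$ be the Jacobian of $v_s$ at $x_s$, and put $v_s^{\rm lin}(y)=v_s(x_s)+\mathbf J_s(y-x_s)$. We choose $\varphi_s$ to solve
$$\partial_s\varphi_s+v_s^{\rm lin}\cdot\nabla\varphi_s+b_s^*\,\Delta G_\sigma*\varphi_s=0,\qquad\varphi_t(y)=(\mathbf e\cdot\Lambda_j\nabla G_\sigma)(x-y). \tag{13}$$

The solution is explicit. Let $\dot{\mathbf F}_s=-\mathbf F_s\mathbf J_s$ with $\mathbf F_t=\mathbf I$, and let $\chi_j$ be the symbol of $\Lambda_j$. Put
$$\mathcal A(k)=|k|^2\hat G(\sigma k),\qquad B_s(k)=\int_s^tb_{s'}^*\,\mathcal A(\mathbf F_{s'}^\top k)\,ds' .$$
Direct differentiation shows that
$$\varphi_s(y)=(2\pi)^{-d}\int i(\mathbf e\cdot k)\,\chi_j(k)\,\hat G(\sigma k)\,e^{-B_s(k)}\,e^{-ik\cdot\mathbf F_s(y-x_s)}\,dk .$$

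We now bound this kernel. Since $\|\mathbf J_s\|\lesssim s^{-1/2}$, we have $\|\mathbf F_s^{\pm1}\|\lesssim1$ and $\|\mathbf F_s-\mathbf I\|\lesssim\sqrt{t-s}$. On the support of $\chi_j$ we have $|k|\asymp1/\ell$ and $\sigma|k|\le4\lambda$.

As $|\nabla\log\hat G(k)|\lesssim|k|$, it follows that $\mathcal A(\mathbf F_{s'}^\top k)\asymp\mathcal A(k)$ whenever $t-s'\le\lambda^{-4}$. Since $\mathcal A\ge0$, this gives $B_s(k)\gtrsim\lambda^{-4}(t-s)\mathcal A(k)$ for all $s\le t$. Hence
$$\hat G(\sigma k)\,e^{-B_s(k)/2}\lesssim\min\Big\{1,\frac{\hat G(\sigma k)}{B_s(k)}\Big\}\preceq\frac{\ell^2}{t-s+\ell^2}.$$

Every derivative of $\hat G$ is bounded by $\hat G$ times a polynomial in $|k|$, and $\sigma\le2\lambda\ell$. So on the support of $\chi_j$, for each fixed order $\iota$,
$$|\nabla_k^\iota[\hat G(\sigma k)]|\preceq\ell^\iota\hat G(\sigma k),\qquad|\nabla_k^\iota B_s|\preceq\ell^\iota B_s,\qquad|\nabla_k^\iota e^{-B_s}|\preceq\ell^\iota e^{-B_s/2}.$$
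Integrating by parts up to $d+3$ times in $k$ yields
$$|\nabla^\iota\varphi_s(y)|\preceq\frac{\ell^{1-\iota}}{t-s+\ell^2}\,(1+|y-x_s|/\ell)^{-2}\,W_\ell^{x_s}(y),\qquad \iota=0,1,2. \tag{14}$$

Thus (11) applies with $A_s\preceq(t-s+\ell^2)^{-1}$. By (13), the terms containing $\Delta G_\sigma$ cancel, and we are left with
$$\frac d{ds}\langle\varphi_s,\zeta_s\rangle=\langle f_s^{(1)},\nu\rangle-\langle f_s^{(2)},\bar\mu_s\rangle-\langle f_s^{(2)},Q_s-\bar Q_s\rangle+O(A_sE_s), \tag{15}$$
where
$$f_s^{(1)}=\varphi_s\frac d{ds}\frac1{r_s^*}-\frac{v_s^{\rm lin}\cdot\nabla\varphi_s}{r_s^*},\qquad f_s^{(2)}=(v_s-v_s^{\rm lin})\cdot\nabla\varphi_s .$$
By Lemma A.1 and (14),
$$|f_s^{(1)}|+|f_s^{(2)}|\preceq\frac{1+\ell s^{-1/2}}{t-s+\ell^2}\,W_\ell^{x_s},\qquad|\nabla f_s^{(2)}|\preceq\frac{\ell^\gamma s^{-1/2}}{t-s+\ell^2}\,W_\ell^{x_s}.$$

Integrate (15) over $[0,t]$. The contributions are as follows.

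- Since $\ell/(t-s+\ell^2)\le(t-s)^{-1/2}$, the first prefactor above has integral $\preceq1$. By Lemma B.1, the first two terms contribute $\preceq\epsilon$.
- By Lemma B.2(b) and (12), the third term contributes $\preceq\ell^\gamma(1+\mathcal M)\delta$.
- By (12) and (7), the fourth term contributes $\preceq\omega(t)$.
- Since $\mu_0=\bar\mu_0$, Lemma B.1 and (14) give $|\langle\varphi_0,\zeta_0\rangle|\preceq\epsilon\ell/(t+\ell^2)\preceq\omega(t)$.

Therefore, uniformly in $j$,
$$|\Lambda_j\nabla G_\sigma*\zeta_t(x)|\preceq(1+2^{-j\gamma}\mathcal M)\,\omega(t). \tag{16}$$

### Step 4: Summing over Scales

Let $j_1$ be the largest $j$ for which $2^{-j}$ is admissible. The operator $I-S_{j_1}$ involves only frequencies with $\sigma|k|\ge\lambda$, so $(I-S_{j_1})\nabla G_\sigma*\zeta_t$ is negligible. For any $0\le j_0\le j_1$, Lemma B.3 and (12) give
$$|S_{j_0}\nabla G_\sigma*\zeta_t(x)|\lesssim2^{j_0}\|G_\sigma*\zeta_t\|_\infty\preceq2^{j_0}\omega(t).$$
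Add (16) over the $O(\lambda)$ indices $j_0<j\le j_1$, divide by $\omega(t)$, and take the supremum over $x$ and $t\le\tau$. We get
$$\mathcal M\le\lambda^{c_3}\big(2^{j_0}+2^{-j_0\gamma}\mathcal M\big),$$
where $c_3$ does not depend on $j_0$. Choose the least $j_0$ with $2^{j_0\gamma}\ge2\lambda^{c_3}$. Then $2^{j_0}\preceq1$, so $j_0\le j_1$ for large $n$, and $\mathcal M\preceq1$.

Since $\sigma\omega(t)\le\delta$, it follows from (12) that, on $[0,\tau]$,
$$\|D_t\|_\infty\preceq\omega(t),\qquad U_t\preceq\delta,\qquad\xi_t\preceq\delta .$$
The factor $\Theta$ is a positive power of $n$, and $\delta\le2\sigma^{1+\gamma}$. So all inequalities in (8) are strict at $\tau$, and by continuity $\tau=T$. Lemma C.1 now gives uniqueness of the maximizer and $\|\hat w_t-v_t\|_\infty\preceq\omega(t)$. ∎

## E Proof of Proposition 3.5

Appendices B and C do not use the dynamics (4), so they apply with $\bar Q_t$ in place of $Q_t$. In that case $\xi_t=0$, and (5) gives $\bar U_t\preceq\delta$. For fixed $t>0$, Lemma C.1 gives
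$$|\bar w_t(x)-v_t(x)-a_t(x)D_t(x)|\preceq\delta=2\sigma^\beta .$$
The normalizing factor is $\sigma^{1-\beta}=\sqrt{n\sigma^{d+2}}$, so this remainder vanishes in the limit.

The vector $\sqrt{n\sigma^{d+2}}\,D_t(x)$ is a sum of independent centred terms, each of size $O(\epsilon)=o(1)$. Since $G$ is radial, its covariance tends to
$$\|\partial_1G\|_{L^2}^2\,\big(p(x)+r_t(x)^2q_t(x)\big)\,\mathbf I .$$
The claim follows from Lindeberg's theorem and $a_t(x)>0$. ∎

## F Proof of Theorem 3.6

Let $\rho=n^{-1/(2\beta+d)}$. Choose a smooth function $\Psi$ supported in the unit ball, with $\int\Psi=0$ and $\partial_1\Psi(0)\ne0$. For a small constant $\kappa>0$, consider the periodic densities
$$q_0=1+\kappa\sin(2\pi x_1),\qquad p^0=1,\qquad p^1=1+\kappa\rho^\beta\Psi(x/\rho).$$
All three lie in $\mathcal H$, and $\chi^2(p^1,p^0)=\kappa^2\|\Psi\|^2_{L^2}/n$. For small $\kappa$, the laws of the data under $(p^0,q_0)$ and $(p^1,q_0)$ are therefore within total variation distance $1/2$. By Le Cam's two-point argument, it suffices to separate the two fields $v^0$ and $v^1$.

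*Time zero.* Here $v_0^1(0)-v_0^0(0)=h'(1)\,\kappa\rho^{\beta-1}\nabla\Psi(0)+O(\rho^\beta)$. This proves the second bound.

*Positive times.* We first show that $v^0_t(0)$ has a fixed direction. By uniqueness, $q_t^0$ depends only on $x_1$ and is even about $x_1=\pm1/4$. Its derivative $y=\partial_1q^0$ solves $\partial_ty=\partial_1^2(by)$. It vanishes at $x_1=\pm1/4$ and is initially positive between these points. By the strong maximum principle, $y_t(0)>0$ for all $t$. Since $v^0=-(by/q^0)\,e_1$, we have
$$\int_{t_1}^Tv_t^0(0)\,dt=\bar v\,e_1,$$
where $\bar v\neq0$ does not depend on $n$.

Put $\Sigma=\sup_{t_1\le t\le T}\|v_t^1-v_t^0\|_\infty$, and let $t\in[t_1,T]$. The densities $q_t^1$ and $q_t^0$ agree at some point. At that point $|\Phi_t^1-\Phi_t^0|\lesssim\rho^\beta$. The gradient of $\Phi_t^1-\Phi_t^0$ is at most $\Sigma$, so $\|\Phi_t^1-\Phi_t^0\|_\infty\lesssim\Sigma+\rho^\beta$. As $\log r$ is a smooth function of $\Phi$, both $\log r_t^1-\log r_t^0$ and its gradient are $O(\Sigma+\rho^\beta)$.

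By (2), each flow satisfies
$$\partial_t\log r=\nabla\cdot v+v\cdot\nabla\log p-v\cdot\nabla\log r .$$
Subtract the two equations and integrate over $[t_1,T]$. This gives
$$\nabla\log p^1\cdot\int_{t_1}^Tv_t^1\,dt=-\nabla\cdot\int_{t_1}^T(v_t^1-v_t^0)\,dt+O(\Sigma+\rho^\beta).$$
For $|x|\le\rho$, the left side is $\kappa\bar v\rho^{\beta-1}(\partial_1\Psi)(x/\rho)+O(\Sigma+\rho^\beta)$. Multiply by $\rho^{-d}(\partial_1\Psi)(x/\rho)$ and integrate over $x$, integrating the divergence by parts. We obtain
$$\kappa|\bar v|\,\|\partial_1\Psi\|_{L^2}^2\,\rho^{\beta-1}\lesssim\Sigma/\rho+\rho^\beta .$$
Hence $\Sigma\gtrsim\rho^\beta=n^{-\beta/(2\beta+d)}$ for large $n$, which proves the first bound. ∎
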